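# The Approximation Threshold of the Fairness-Performance Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

The fairness-performance Pareto front is the benchmark against which fair representation methods are measured. Kozdoba, Perets and Mannor asked how its computation can scale with the numbers of sensitive groups and labels, when the Bayes classifier is known and the approximation error must be controlled. We answer this question for the log loss with matching upper and lower bounds. The lower bounds assume the randomized Exponential Time Hypothesis.

Let $K$ be the smaller of the two numbers. We show that the best approximation ratio achievable in polynomial time is $\Theta(\log K/\log\log K)$, and that with $d$ labels a smaller ratio $R$ costs time $\exp(d^{\Theta(1/R)})$. In additive terms, the trivial bound is asymptotically optimal. No efficient algorithm can tell whether a perfectly fair representation can keep almost all of the information in the label or almost none of it, even when all groups have equal base rates. The same instances give lower bounds for every label-symmetric concave loss, and for mutual information fairness constraints.

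We also bound the price of fairness from both sides by a higher order analogue of base rates. This yields an $O(\sqrt{\log N})$ approximation for data supported on $N$ points, with any numbers of groups and labels.

## 1 Introduction

A fair representation encodes data so that a target remains predictable while a sensitive attribute is concealed (Zemel et al., 2013; Madras et al., 2018). These two aims conflict. The least loss $E(\gamma)$ attainable at fairness level $\gamma$ traces the Pareto front, and knowing this curve is what allows one to separate the shortcomings of a learning method from those of the data.

Kozdoba et al. (2025) showed that the front depends on the data only through the distribution of the Bayes classifier's output in each group. They used this to compute the front for two groups and binary labels. Their method applies to arbitrary concave performance measures, and they single out the log loss as a standard measure that accuracy-based reductions cannot handle. They close by asking for the true complexity of the task: given the Bayes classifier, how well can methods with approximation guarantees scale in the number $k$ of groups and the number $d$ of labels?

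Both numbers can be large. Intersecting a few attributes creates many groups, and log loss is the usual objective for large label sets. For accuracy this causes no difficulty, since the front is given by a linear program of polynomial size. In this paper we show that the log loss behaves very differently, and we determine how well it can be approximated.

Write $K=\min(k,d)$. With almost no computation, one can place $E(\gamma)$ in an interval of length $(1-\gamma)\log K$. We prove that no polynomial time algorithm can improve the leading constant $1-\gamma$. This follows from the Gap Theorem of Section 3.3, which produces two kinds of distributions that are hard to tell apart. In the first, a perfectly fair representation narrows the label down to $\operatorname{polylog}K$ candidates. In the second, no representation predicts the label appreciably better than it predicts the sensitive attribute.

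The proof has three steps. The first addresses a difficulty specific to fairness: a representation must serve the entire population, whose distribution the reduction has to write down without knowing a solution. We therefore encode a Boolean formula so that small parts of a random solution have a known law. Each group holds one such part, and a whole solution is a perfectly fair representation. Second, we show that when the formula is far from satisfiable, even a list of $2^{n^{\Omega(1)}}$ partial solutions serves very few groups. Third, we hash partial solutions to labels, so that every set of labels corresponds to such a list.

The polylogarithmic number of candidates is necessary. We introduce a linear program, the Shortlist Program, which finds a fair representation with $2^{O(m)}$ candidates whenever one with $m$ candidates exists. It attains the optimal ratio up to a constant.

Our contributions are thus: **(a)** the polynomial time approximation threshold of the log loss front, both additive and multiplicative, at every fairness level; **(b)** the trade-off between running time and approximation ratio; **(c)** two-sided bounds on the whole front in terms of repeated labels.

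Section 2 reviews related work. Section 3 states the main theorem and the Gap Theorem, Section 4 describes the algorithms, and Section 5 concludes. The proofs appear in the Supplementary Material.

## 2 Literature and Prior Work

For accuracy, the fair optimum with many groups and labels was treated by Xian et al. (2023), through linear programming, and by Wang et al. (2023). Sharma et al. (2026) estimate the binary front from soft labels. Generali Lince et al. (2026) reduce two-group regression under a total variation penalty to optimal transport. Zhao and Gordon (2022) and Zhao et al. (2022) derive lower bounds on the loss from differences in base rates. Such bounds vanish on our hard instances, and Theorem 4.5 may be viewed as their higher order extension.

The closest hardness results that we know of concern high precision. Altschuler and Boix-Adserà (2022) show that Wasserstein barycenters are hard to compute to inverse polynomial accuracy. Bruno and Vaccaro (2026) prove NP-hardness of the information bottleneck and the privacy funnel, also for inverse polynomial additive errors. Under a stronger complexity assumption, our gap covers asymptotically the whole range of possible values, and it is matched by algorithms.

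Several of our tools are established ones. We start from the PCP of Dinur (2007) and group constraints into blocks as in birthday repetition (Aaronson et al., 2014; Manurangsi, 2017). The encoding in Section B.1 is in the spirit of zero-knowledge PCPs and private circuits (Dwork et al., 1992; Ishai et al., 2003). Broadbent and Grilo (2020) used local simulability to prove hardness of a problem with prescribed marginals. Section B.3 adapts the container method of Kleitman and Winston (1982), and the final hashing resembles gap amplification by dispersers (Umans, 1999). A related exponential gap, for densest subhypergraph under a planted clique hypothesis, is due to Manurangsi et al. (2021).

On the algorithmic side, we use rejection sampling from a shared list (Harsha et al., 2010), the chain rule argument behind correlation rounding (Barak et al., 2011), and the strong functional representation lemma (Li and El Gamal, 2018). The last of these was applied to privacy-utility trade-offs by Zamani et al. (2024).

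## 3 Complexity of the Pareto Front

Section 3.1 fixes the model. Section 3.2 states the main result, and Section 3.3 presents the construction behind the lower bounds.

### 3.1 Problem Setting

An *instance* consists of $k$ groups with probabilities $\alpha_a>0$, disjoint finite sets $S_a$ of *types* with fully supported distributions $\beta_a$, and a distribution $\rho_x$ on a set of $d$ labels for each type $x$. The data is generated by $A\sim\alpha$, $X\sim\beta_A$ and $Y\sim\rho_X$. Thus $X$ determines $A$, and $x\mapsto\rho_x$ is the Bayes classifier. These are the parameters of the MIFPO problem of Kozdoba et al. (2025), with any number of groups.

We write $S=\bigcup_aS_a$, $N=|S|$ and $K=\min(k,d)$. All probabilities are given explicitly as rationals, so no statistical difficulty enters our lower bounds. Logarithms are in base 2.

A *representation* is a finitely valued variable $Z$ that is independent of $Y$ given $X$. Let $\mu_a$ be its law given $A=a$. It is *$\gamma$-fair* if $\|\mu_a-\mu_{a'}\|_{TV}\le\gamma$ for all $a,a'$. For a continuous concave function $h\ge0$ on label distributions, the Pareto front is
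$$E_h(\gamma)=\inf_{Z\ \gamma\text{-fair}}\mathbb E\,h\big(\mathbb P(Y=\cdot\mid Z)\big).$$
Allowing infinitely many values does not change this quantity, since the posterior can be quantized. We call $h$ *symmetric* if it is invariant under permutations of the labels, and we write $u_t$ for a uniform distribution on $t$ labels.

For the log loss, $h$ is the entropy and we drop the subscript. Then $E(\gamma)=\inf H(Y\mid Z)$ and $E(1)=H(Y\mid X)$. We always have
$$E(1)\le E(\gamma)\le E(1)+(1-\gamma)\log K.\tag{1}$$
To see the upper bound, reveal $X$ with probability $\gamma$. Otherwise output nothing if $K=d$, and output $X$ together with an independent sample from each other group if $K=k$.

For a variable $V$, let $\mathrm{Acc}_t(V\mid Z)$ be the largest probability with which a list of $t$ values, chosen as a function of $Z$, contains $V$.

An *$R$-approximation* is a randomized algorithm whose output $\hat E$ satisfies
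$$E(\gamma)\le\hat E\le R\cdot(E(\gamma)+1)$$
with probability at least $2/3$. The extra bit ensures that lower bounds do not come from losses close to zero.

By ETH we mean the hypothesis that randomized algorithms for 3SAT need time exponential in the number of variables. We use it through the following consequence of sparsification (Impagliazzo et al., 2001) and the nearly linear size PCP of Dinur (2007); see also Manurangsi (2017, Section 2.2).

**Fact.** *There are constants $\varepsilon_0>0$ and $D$ with the following property. Consider 3CNF formulas with $n$ clauses, each variable occurring in at most $D$ clauses, and call a formula* far *if every assignment violates at least $\varepsilon_0n$ clauses. Under ETH, for every $\delta>0$, no randomized algorithm distinguishes satisfiable from far formulas in time $2^{O(n^{1-\delta})}$.*

### 3.2 The Approximation Threshold

**Theorem 3.1.** *Fix a rational $\gamma\in[0,1)$ and let $c_\gamma=(1-\gamma)/24$. The negative statements below assume ETH, and hold already for $k=d$.*

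1. *There is a polynomial time $(1+o(1))\frac{\log K}{\log\log K}$-approximation of $E(\gamma)$. No polynomial time algorithm achieves the ratio $c_\gamma\frac{\log K}{\log\log K}$ for all large $K$.*
2. *For every $\eta>0$, no polynomial time algorithm outputs, for all large $K$, an interval of length $(1-\gamma-\eta)\log K$ that contains $E(\gamma)$.*
3. *Let $R=R(d)$ be computable in time $\operatorname{poly}(d)$ and, for large $d$, nondecreasing with $3\le R\le c_\gamma\frac{\log d}{\log\log d}$. Up to factors polynomial in the input size, an $R$-approximation can be computed in time $\exp(O(d^{2/R}))$, and cannot be computed in time $\exp(d^{c_\gamma/R})$.*

In words, the interval (1) is asymptotically the best additive guarantee, and any constant ratio takes time exponential in a power of the number of labels.

### 3.3 The Gap Theorem

**Theorem 3.2 (Gap Theorem).** *Fix $\delta\in(0,1/4)$. There is a randomized algorithm that takes a formula as in the Fact and integers $2\le k,d\le2^{n^{1/4-\delta}}$, and runs in time $2^{O(n^{1-\delta/2})}$. With probability $1-o(1)$ it outputs an instance with $k$ groups and $d$ labels, in which $A$ and $Y$ are uniform and independent, and the following holds.*

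* *If the formula is satisfiable, some representation $Z$ independent of $A$ has $\mathrm{Acc}_{n^2}(Y\mid Z)=1$.*
* *If the formula is far, then for every representation $Z$, fair or not, and every $t$,*
$$\mathrm{Acc}_t(Y\mid Z)\le\mathrm{Acc}_t(A\mid Z)+\frac td+\frac5{\log n}.\tag{2}$$

The statement mentions neither a loss nor a fairness level, so one family of instances serves for all of them.

**Corollary 3.3.** *Let $k=d=K$, $m=\lceil\log^{11}K\rceil$ and $t=\lceil K/\log\log K\rceil$. Under ETH, the following cases cannot be distinguished in polynomial time, even when $Y$ is uniform and independent of $A$.*

* *(Yes) $E_h(0)\le h(u_m)$ for every symmetric $h$.*
* *(No) $E_h(\gamma)\ge(1-\gamma-o(1))\,h(u_t)$ for every symmetric $h$ and every $\gamma$. Moreover, $I(Y;Z)\le I(A;Z)+o(\log K)$ for every representation $Z$.*

For the log loss, the two cases read $E(0)=O(\log\log K)$ and $E(\gamma)\ge(1-\gamma-o(1))\log K$. For the top-$m$ error, the front is either identically zero or at least $1-\gamma-o(1)$. The last assertion extends the lower bound to methods that constrain $I(A;Z)$ rather than total variation.

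A linear program over all lists of $m$ labels separates the two cases in quasi-polynomial time. This gap is therefore unlikely to be NP-hard, which is why we use ETH.

## 4 The Approximation Algorithms

We now describe the algorithms behind Theorem 3.1, and then a third one whose guarantee depends only on $N$.

### 4.1 The Shortlist Program

Fix integers $m\ge2$ and $1/\varepsilon\ge1$. The *candidates* of a type $x$ are the labels in $C_x=\{y:\rho_x(y)\ge\varepsilon/m\}$, so $|C_x|\le m/\varepsilon$. The program either reveals an individual or assigns it a *key* $j\in S$, whose candidates are then used to predict its label.

**Definition 4.1 (Shortlist Program).** Over nonnegative variables $v_x,w_{xj},y_j$, with $x,j\in S$, maximize
$$\sum_a\alpha_a\sum_{x\in S_a}\Big[v_x\,\rho_x(C_x)+\sum_jw_{xj}\,\rho_x(C_j)\Big]$$
subject to, for all $a$, $x\in S_a$ and $j$,
$$v_x+\sum_{j'}w_{xj'}=\beta_a(x),\qquad\sum_{x'\in S_a}v_{x'}=\gamma,\qquad\sum_{x'\in S_a}w_{x'j}\le y_j,\qquad\sum_{j'}y_{j'}=2^m.$$

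The key itself need not be fair. The last two constraints only limit what it discloses about the group. Fairness is then restored by hiding the key in a random list of keys.

**Theorem 4.2.** *Let $V$ be the value of the Shortlist Program, and let $M=2^mm/\varepsilon^2$. Every $\gamma$-fair $Z$ has $\mathrm{Acc}_m(Y\mid Z)\le V+\varepsilon$. Conversely, some $\gamma$-fair $Z$ has $\mathrm{Acc}_M(Y\mid Z)\ge V-\varepsilon$, and it can be sampled given $X$ in time polynomial in $M$ and the input size.*

The list size $M$ does not depend on $k$, $d$ or $N$. By Corollary 3.3, under ETH no polynomial time computable $V$ has these properties with $M=2^{m^{o(1)}}$ and a small fixed $\varepsilon$.

**Corollary 4.3.** *With $m=\lceil\log K/(\log\log K)^2\rceil$ and $\varepsilon=1/\lceil\log K\rceil$, the number*
$$\hat E=E(1)+1+\log M+(1-V+\varepsilon)\log K$$
*is a $(1+o(1))\frac{\log K}{\log\log K}$-approximation of $E(\gamma)$. A $\gamma$-fair representation with log loss at most $\hat E$ can be sampled in polynomial time.*

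### 4.2 Trading Time for Precision

Smaller ratios are obtained by enumerating coarse predictions.

**Lemma 4.4.** *For $R\ge3$, an $R$-approximation of $E(\gamma)$ can be computed in time polynomial in the input size and in $(d+1)^{\lceil d^{1/R}\rceil}$.*

### 4.3 Higher Order Base Rates

Let $Y^c=(Y_1,\dots,Y_c)$ be additional labels drawn independently from $\rho_X$. The laws $\mathbb P(Y^c\mid A=a)$ are the base rates when $c=1$. For $x\in S_a$ define the score
$$\iota_c(x)=\mathbb E\Big[\log\frac{\mathbb P(Y^c\mid A=a)}{\mathbb P(Y^c)}\ \Big|\ X=x\Big].$$
Let $G$ be the event that the individual is in the lowest scoring $1-\gamma$ fraction of its group, with ties split at random, and set $\Phi_c(\gamma)=\mathbb E[\mathbf 1_G\,\iota_c(X)]$. In particular $\Phi_c(0)=I(A;Y^c)$. Sorting the scores gives the whole curve $\Phi_c$.

**Theorem 4.5.** *For every integer $c\ge0$ and every $\gamma\in[0,1)$, the price of fairness $\Pi(\gamma)=E(\gamma)-E(1)$ satisfies*
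$$\Phi_c(\gamma)\le c\,\Pi(\gamma)+1,\qquad\Pi(\gamma)\le\Phi_c(\gamma)+\log(\Phi_c(\gamma)+2)+5+\frac{\log N}{c+1}.$$

In words, equal base rates do not make fairness cheap, but similar base rates of order about $\log N$ do.

**Corollary 4.6.** *In randomized polynomial time one can compute $\hat\Pi$ with*
$$\Pi(\gamma)\le\hat\Pi\le3\sqrt{\Pi(\gamma)\log N}+12,$$
*and hence an $O(\sqrt{\log N})$-approximation of $E(\gamma)$. Under ETH, for fixed $\gamma<1$ and $\eta>0$, there is no polynomial time $(\log N)^{1/4-\eta}$-approximation.*

## 5 Conclusions, Limitations, And Future Work

We have determined how well the log loss Pareto front can be approximated as the numbers of groups and labels grow. Knowledge of the Bayes classifier makes the accuracy front easy, yet leaves the log loss front asymptotically as uncertain as the trivial bound allows.

The lower bounds are conditional and concern the worst case, so they do not affect computations with few groups or few labels. The hard instances have $N=2^{\operatorname{polylog}K}$ types. Some such growth is necessary, since Corollary 4.6 separates the two cases whenever $\log N=o(\log^2K/\log\log K)$. Our guarantees are asymptotic, and we have not evaluated the algorithms empirically.

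Two quantitative questions remain open: the leading constant in Theorem 3.1(1), and the exponent of $\log N$ in Corollary 4.6, which lies between $1/4$ and $1/2$.

# Supplementary Material

## A Two Elementary Lemmas

**Lemma A.1.** *For symmetric $h$, every $t\le d$ and every representation $Z$,*
$$\mathbb E\,h(\mathbb P(Y=\cdot\mid Z))\ge(1-\mathrm{Acc}_t(Y\mid Z))\,h(u_t).$$
*If $\mathrm{Acc}_t(Y\mid Z)=1$, the left side is at most $h(u_t)$.*

*Proof.* Let $q$ be a posterior, $\theta$ the sum of its $t$ largest entries, and $\tau$ its $t$-th largest entry. We show that $h(q)\ge(1-\theta)h(u_t)$, which is trivial if $\tau=0$. The vector $\min(q,\tau)$ has mass $\lambda=1-\theta+t\tau$, so its normalization $q'$ has entries at most $1/t$. Hence $q'$ is a mixture of uniform distributions on $t$ labels, and $h(q')\ge h(u_t)$. Concavity and $h\ge0$ give $h(q)\ge\lambda h(q')$.

For the second claim, each posterior is supported within a set of $t$ labels. Averaging it over the permutations of that set gives $u_t$ and does not decrease $h$. ∎

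**Lemma A.2.** *If $Z$ is $\gamma$-fair, there are a distribution $\nu$ and an event $G$, determined by $(Z,A)$ and independent randomness, such that for all $a,z$,*
$$\mathbb P(G\mid A=a)=1-\gamma,\qquad\mathbb P(G,Z=z\mid A=a)\le\nu(z).$$

*Proof.* Let $\nu$ be any one of the $\mu_a$. Each measure $\min(\mu_a,\nu)$ has mass at least $1-\gamma$. Scale it down to a measure $\mu'_a$ of mass $1-\gamma$, and let $G$ occur with probability $\mu'_A(Z)/\mu_A(Z)$. ∎

## B Proof of the Gap Theorem

Throughout, $n$ is large and implicit constants may depend on $\delta,\varepsilon_0,D$. Set
$$\tau=\lceil2/\delta\rceil,\quad r=D\tau,\quad L=\lceil\sqrt n\rceil,\quad g=\lceil n^{1/2-\delta}\rceil,\quad\varepsilon=\frac1{\log n},\quad\kappa=\frac1{\log^6n}.$$

### B.1 An Encoding With Known Marginals

By repeating literals, assume that each clause has three. Identify $\mathbb F_2^3$ with the additive group of the field $\mathbb F_8$. For each Boolean variable $v$ introduce unknown *shares* $w_{v,1},\dots,w_{v,r}\in\mathbb F_2$, whose sum stands for the value of $v$.

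Each clause has a gadget. Its top row $b_0\in\mathbb F_8^r$ is a function of the shares: $b_{0,j}$ lists the $j$-th shares of the three variables, with the coordinates of negated literals flipped when $j=1$. Thus $\sum_jb_{0,j}\ne0$ exactly when the clause is satisfied. The bottom row is fixed to $b_r=(1,0,\dots,0)$.

The gadget has private unknowns
$$s_i\in\mathbb F_8\setminus\{0\}\ \ (1\le i\le r),\qquad b_i\in\mathbb F_8^r\ \ (0<i<r),\qquad z_{i,j}\in\mathbb F_8\ \ (1\le i\le r,\ 0<j<r).$$
With $z_{i,0}=z_{i,r}=0$, it consists of the $r^2$ equations
$$b_{i,j}=s_ib_{i-1,j}+z_{i,j-1}+z_{i,j},\qquad1\le i,j\le r,\tag{3}$$
which we call *cells*.

Summing row $i$ gives $\sum_jb_{i,j}=s_i\sum_jb_{i-1,j}$. So if all cells of a gadget hold, its clause is satisfied. Conversely:

$(*)$ *If $b_{i-1}$ and $b_i$ have nonzero sums, exactly one choice of $s_i$ and $z_{i,\cdot}$ satisfies row $i$.*

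Indeed, $s_i$ is the ratio of the sums, and the $z_{i,j}$ are then determined one after another. In particular, the gadget of a satisfied clause has a solution.

Given a satisfying assignment, the *random solution* $\Omega$ is obtained by choosing uniform shares with the correct sums, and then an independent uniform solution of each gadget.

A *view* of a set $W$ of cells is an assignment to the unknowns occurring in $W$ that satisfies those cells. Call $W$ *sparse* if it contains fewer than $\tau$ cells of each gadget.

**Lemma B.1.** *For sparse $W$, one can compute from the formula, in time $2^{O(|W|)}\operatorname{poly}(n)$, a distribution $\beta_W$ on views of $W$. For every satisfying assignment, the restriction $\Omega|_W$ has law $\beta_W$.*

*Proof.* Fix a gadget. Let $J$ be the set of columns met by $W$, and let $i^*$ be a row that $W$ misses. Let $b_0,b_0'$ be top rows with nonzero sums that agree on $J$. We map solutions for $b_0$ to solutions for $b_0'$ as follows.

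1. Keep $s_i$ and $z_{i,\cdot}$ for $i\ne i^*$, and keep $b_i$ for $i\ge i^*$.
2. Recompute $b_1,\dots,b_{i^*-1}$ from $b_0'$ using (3). Their sums are nonzero.
3. Solve row $i^*$ by $(*)$.

The same procedure in the opposite direction is the inverse map. The map changes only $s_{i^*}$, $z_{i^*,\cdot}$ and entries $b_{i,j}$ with $j\notin J$, none of which occurs in $W$. Hence, given the shares, the law of the gadget's private unknowns occurring in $W$ depends only on $(b_{0,j})_{j\in J}$. It can be computed by completing these entries to any row with nonzero sum, which is possible since $|J|<r$.

Call $w_{v,j}$ relevant if $W$ meets column $j$ of a gadget involving $v$. Each variable has fewer than $D\tau=r$ relevant shares, so under $\Omega$ the relevant shares are independent and uniform. Define $\beta_W$ by drawing them uniformly and then drawing each gadget met by $W$ as above. This always yields a view, needs no satisfying assignment, and involves $O(|W|)$ choices from sets of bounded size. ∎

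### B.2 Blocks

Each cell independently draws $\lceil\log^2n\rceil$ uniform indices in $[L]$. The *block* $B_j$ is the set of cells that drew $j$. Two distinct cells are *adjacent* if they share an unknown, and there are $O(n)$ adjacent pairs. A *tuple* is an element $(j_1,\dots,j_g)$ of $[L]^g$. It is sparse if $\bigcup_iB_{j_i}$ is sparse.

**Lemma B.2.** *With probability $1-o(1)$ the following hold.*

1. *Every block has at most $\sqrt n\log^3n$ cells.*
2. *For every $J\subseteq[L]$ with $|J|\ge\varepsilon L$, fewer than $L$ cells lie outside $\bigcup_{j\in J}B_j$.*
3. *For $j\ne j'$, every family of disjoint adjacent pairs, each with one cell in $B_j$ and the other in $B_{j'}$, has size less than $\ell=\lceil\log^5n\rceil$.*
4. *At least half of all tuples are sparse.*

*Proof.* A cell lies in a given block with probability at most $p=\lceil\log^2n\rceil/L$, and Chernoff's bound gives item 1.

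A cell avoids $J$ with probability at most $(1-\varepsilon)^{\log^2n}\le1/n$. So item 2 fails with probability at most $2^L\binom{r^2n}Ln^{-L}\le(2er^2/L)^L$.

Item 3 fails with probability at most $L^2\binom{O(n)}\ell p^{2\ell}\le L^2\big(O(\log^4n)/\ell\big)^\ell=o(1)$.

A fixed tuple fails to be sparse with probability at most $n2^{r^2}(gp)^\tau=o(1)$, since $gp=O(n^{-\delta}\log^2n)$. Markov's inequality gives item 4. ∎

Fix blocks with these properties. A *pattern* is an index $j$ together with a view of $B_j$. Two patterns with different indices *conflict* if they disagree on an unknown.

**Lemma B.3.** *Suppose that the formula is far. If $|J|\ge\varepsilon L$ and one pattern is chosen for each $j\in J$, then at least $\kappa L^2$ pairs of these patterns conflict.*

*Proof.* Assign each cell covered by the blocks of $J$ to one of those blocks containing it. That block's pattern gives values to the cell's unknowns. Call two adjacent covered cells discordant if these values disagree, and take a maximal matching $\mathcal M$ of discordant pairs.

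The cells that are covered and unmatched are mutually consistent, so a single assignment satisfies all of them. By Lemma B.2(2), the corresponding Boolean assignment violates at most $L+2|\mathcal M|$ clauses. Hence $|\mathcal M|\ge\varepsilon_0n/3$.

Each pair in $\mathcal M$ exhibits a conflict between two patterns. By Lemma B.2(3), each conflict is exhibited fewer than $\ell$ times. Finally, $\varepsilon_0n/(3\ell)\ge\kappa L^2$. ∎

### B.3 Lists of Patterns Capture Few Tuples

A set $\Lambda$ of patterns *captures* a tuple if there is a view of $\bigcup_iB_{j_i}$ whose restriction to $B_{j_i}$ belongs to $\Lambda$ for at least $4\varepsilon g$ positions $i$.

**Lemma B.4.** *If the formula is far and $|\Lambda|\le d^2$, then $\Lambda$ captures at most a fraction $e^{-\varepsilon g/2}$ of all tuples.*

*Proof.* Let $I\subseteq\Lambda$ be conflict free. We run a deletion process, writing $\Lambda_j$ for the set of remaining patterns with index $j$. The *weight* of a remaining pattern is the sum, over the nonempty $\Lambda_j$, of the fraction of $\Lambda_j$ that conflicts with it.

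Suppose that at least $\varepsilon L$ of the $\Lambda_j$ are nonempty. Choose an independent uniform pattern from each. By Lemma B.3, the expected number of conflicts is at least $\kappa L^2$. Therefore some remaining pattern has weight at least $\kappa L$. Take the first such pattern $\sigma$ in a fixed order and delete it. If $\sigma\in I$, also *record* it and delete every pattern that conflicts with it. Repeat until fewer than $\varepsilon L$ of the $\Lambda_j$ are nonempty.

Consider the potential $\sum_j\sum_{i=1}^{|\Lambda_j|}1/i$, which starts at no more than $L(1+2\ln d)$. Deleting a fraction $\phi$ of some $\Lambda_j$ lowers it by at least $\phi$, so each recording step lowers it by at least $\kappa L$. The number of recorded patterns is thus at most
$$f=(1+2\ln d)/\kappa\le\varepsilon L.$$

Let $J$ consist of the indices of the recorded patterns and of the patterns remaining at the end. Then $|J|\le2\varepsilon L$. A member of $I$ is deleted only when it is recorded, so $J$ contains the index of every member of $I$. Moreover, the set of recorded patterns determines the whole run, because an examined pattern lies in $I$ exactly when it is recorded. As $I$ varies, the number of possible sets $J$ is therefore at most
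$$(d^2+1)^f=\exp\big(O(n^{1/2-2\delta}\log^6n)\big)=\exp(o(\varepsilon g)).$$

The restrictions of a single view are conflict free. So a captured tuple has at least $4\varepsilon g$ entries in one of these sets $J$. For a fixed $J$ and a uniform tuple, Chernoff's bound gives probability at most $e^{-2\varepsilon g/3}$. A union bound finishes the proof. ∎

### B.4 The Instance

**Construction.** The labels are $\mathbb Z_d$. For each pattern $\sigma$, draw $n$ independent uniform labels and let $\pi_\sigma$ be their empirical distribution. For each of the $k$ equally likely groups, independently draw a uniform sparse tuple $(j^a_1,\dots,j^a_g)$, and let $W_a$ be the union of its blocks.

A type is a triple $x=(a,\omega,\xi)$. Within group $a$, the view $\omega$ has law $\beta_{W_a}$ and $\xi\in\mathbb Z_d$ is an independent uniform shift. Let $\sigma_i$ be the pattern obtained by restricting $\omega$ to $B_{j_i^a}$, and set
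$$\rho_x(y)=\frac1g\sum_{i=1}^g\pi_{\sigma_i}(y-\xi).$$
The shift makes $Y$ uniform and independent of $A$.

The algorithm aborts if a block violates Lemma B.2(1), or if $n$ attempts fail to produce a sparse tuple for some group. This has probability $o(1)$. Otherwise $|W_a|=O(n^{1-\delta}\log^3n)$, and the running time follows from Lemma B.1.

**Satisfiable formulas.** Draw $Z=(\Omega,\xi)$ independently of $A$, put $X=(A,\Omega|_{W_A},\xi)$, and draw $Y\sim\rho_X$. By Lemma B.1, $X$ has the law specified by the instance. So $Z$ is a representation independent of $A$. Given $Z$, the value $Y-\xi$ lies in the support of $\pi_\sigma$ for one of the $L$ patterns $\sigma$ of $\Omega$. This leaves at most $Ln\le n^2$ labels.

**Far formulas.** For $T\subseteq\mathbb Z_d$, call $\sigma$ *$T$-heavy* if $\pi_\sigma(T)>|T|/d+\varepsilon$. By Hoeffding's inequality this has probability at most $e^{-2\varepsilon^2n}$, independently over patterns. The number $P$ of patterns is $2^{O(\sqrt n\log^3n)}$, so $Pe^{-2\varepsilon^2n}\le1/n$. The probability that some $T$ has $d$ or more heavy patterns is then at most $2^dn^{-d}=o(1)$. Assume that this does not happen.

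Let $\Lambda(T)$ be the set of patterns that are $(T-\xi)$-heavy for some $\xi$. Then $|\Lambda(T)|\le d^2$. Let $\Gamma(T)$ be the set of groups whose tuples are captured by $\Lambda(T)$. By the definition of $\rho_x$,
$$\rho_x(T)\le|T|/d+5\varepsilon\qquad\text{for all }a\notin\Gamma(T),\ x\in S_a.\tag{4}$$

By Lemmas B.4 and B.2(4), the groups belong to $\Gamma(T)$ independently, each with probability at most $2e^{-\varepsilon g/2}\le1/(ndk)$. Hence the probability that $|\Gamma(T)|\ge|T|$ for some nonempty $T$ is at most
$$\sum_{t\ge1}d^tk^t(ndk)^{-t}=o(1).$$
Assume that this does not happen either.

Finally, let $Z$ be any representation and $T(Z)$ a nonempty list of at most $t$ labels. Since $Y$ is independent of $Z$ given $X$, inequality (4) gives
$$\mathbb P(Y\in T(Z))=\mathbb E\,\rho_X(T(Z))\le\frac td+5\varepsilon+\mathbb P\big(A\in\Gamma(T(Z))\big).$$
The set $\Gamma(T(Z))$ is a list of fewer than $t$ groups determined by $Z$. The last term is therefore at most $\mathrm{Acc}_t(A\mid Z)$, which proves (2). ∎

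## C Proofs of the Lower Bounds

For a $\gamma$-fair $Z$ and any lists $\Gamma(z)$ of $t$ groups, comparing each $\mu_a$ with $\mu_1$ gives
$$\frac1k\sum_a\mu_a\{z:a\in\Gamma(z)\}\le\gamma+\frac1k\sum_a\mu_1\{z:a\in\Gamma(z)\}\le\gamma+\frac tk.$$
Take $k=d=K\ge n$ and $t=\lceil K/\log\log K\rceil$ in Theorem 3.2. For far formulas, (2) and Lemma A.1 yield
$$E_h(\gamma)\ge\Big(1-\gamma-\frac{2t}K-\frac5{\log n}\Big)h(u_t).\tag{5}$$
For the log loss we obtain
$$E(\gamma)\le2\log n\ \text{ (satisfiable)},\qquad E(\gamma)\ge(1-\gamma-o(1))\log K\ \text{ (far)}.\tag{6}$$
By the Fact, the two cases cannot be distinguished in time $2^{O(\sqrt n)}$ times a polynomial in the instance size.

**Proof of Corollary 3.3.** Take $\delta=1/20$ and $\log K=\lfloor n^{1/5}\rfloor$, so that $n^2\le m$. The claims on $E_h$ follow from Lemma A.1 and (5).

For $V\in\{A,Y\}$, let $\mathrm{rk}(V)$ be the position of $V$ when its $K$ values are sorted by decreasing posterior probability given $Z$. Then
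$$\mathbb E\log\mathrm{rk}(V)=\sum_{i<K}(1-\mathrm{Acc}_i(V\mid Z))\log(1+1/i).$$
We also have
$$0\le H(V\mid Z)-\mathbb E\log\mathrm{rk}(V)\le\log(1+\ln K).$$
The first inequality holds because the $i$-th largest probability is at most $1/i$. The second is Gibbs' inequality with weights proportional to $1/i$. Summing (2) with weights $\log(1+1/i)$ now gives
$$H(Y\mid Z)\ge H(A\mid Z)-\log(1+\ln K)-\log e-\frac{5\log K}{\log n}.$$
As $H(Y)=H(A)$, the last claim follows. ∎

**Proof of the lower bounds in Theorem 3.1.** For part 2, use the same parameters. An interval of length $(1-\gamma-\eta)\log K$ cannot meet both ranges in (6), so it determines which case holds.

For part 3, put $C=4/(1-\gamma)$, so that $c_\gamma C=1/6$. Let $\theta(d)=(\log d)/R(d)$. For large $d$ we have $c_\gamma\theta(d)\ge\log\log d$ and $\theta(2d)\le\theta(d)+1$. Given $n$, let $d$ be the least large power of two with $\theta(d)\ge C\log n$. Then $d\ge n$ and $\theta(d)\le C\log n+1$, whence
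$$\log d\le2^{c_\gamma\theta(d)}=d^{c_\gamma/R}\le2n^{1/6}.$$
So Theorem 3.2 applies with $k=d$ and $\delta=1/20$, and $\exp(d^{c_\gamma/R})=2^{O(\sqrt n)}$.

On a satisfiable formula, an $R$-approximation outputs at most $3R\log n\le\frac34(1-\gamma)\log d$. On a far formula it outputs at least $(1-\gamma-o(1))\log d$. This contradicts the Fact.

The lower bound in part 1 is the case $R=c_\gamma\log d/\log\log d$. ∎

## D The Shortlist Program

**Proof of Theorem 4.2.** *The bound on all fair representations.* Let $Z$ be $\gamma$-fair, with optimal lists $T(z)$ of at most $m$ labels. Take $G$ and $\nu$ from Lemma A.2.

For fixed $z$, the trace $T(z)\cap C_x$ takes at most $2^m$ values as $x$ ranges over $S$. Choose one *representative* type for each value. Let $j(x,z)$ be the representative with the same trace as $x$. For $x\in S_a$ set
$$v_x=\mathbb P(X=x,\,G^c\mid A=a),\qquad w_{xj}=\mathbb P(X=x,\,G,\,j(X,Z)=j\mid A=a),$$
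and let $y_j=\nu\{z:j\text{ is a representative for }z\}$.

Lemma A.2 gives $\sum_{x\in S_a}v_x=\gamma$ and $\sum_{x\in S_a}w_{xj}\le y_j$. Also $\sum_jy_j\le2^m$, and we increase $y$ to obtain equality. Both $C_X$ and $C_{j(X,Z)}$ contain $T(Z)\cap C_X$, and $\rho_X(T(Z)\setminus C_X)\le\varepsilon$. So this feasible solution has value at least $\mathrm{Acc}_m(Y\mid Z)-\varepsilon$.

*The construction.* Take an optimal solution. Put $w_a(j)=\sum_{x\in S_a}w_{xj}$ and $s=2^m/\varepsilon$. Given $A=a$, generate $(X,Z)$ as follows. With probability $\gamma$, draw $X\in S_a$ proportionally to $v$ and set $Z=X$. Otherwise:

1. Draw $J_1,\dots,J_s$ independently from $y/2^m$, and set $Z=(J_1,\dots,J_s)$.
2. Accept each $J_i$ with probability $w_a(J_i)/y_{J_i}$. Let $J$ be the first accepted key. If there is none, draw $J$ afresh from $w_a/(1-\gamma)$.
3. Draw $X=x\in S_a$ with probability $w_{xJ}/w_a(J)$.

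Each key is accepted with probability $(1-\gamma)/2^m$, and an accepted key has law $w_a/(1-\gamma)$. Thus the second branch produces $(x,j)$ with probability exactly $w_{xj}$, and $X\sim\beta_a$. The law of $Z$ in that branch does not depend on $a$, so $Z$ is $\gamma$-fair.

Use the list $C_X$ in the first branch and $\bigcup_iC_{J_i}$ in the second. Both have at most $M$ labels. The second contains $C_J$ unless no key is accepted, an event of total probability at most $(1-\gamma)e^{-(1-\gamma)/\varepsilon}\le\varepsilon$. So the list contains $Y$ with probability at least $V-\varepsilon$.

To sample $Z$ given $X=x$, choose the branch and the key proportionally to $(v_x,w_{x\cdot})$. Then draw the position of the first acceptance, or its absence, which is independent of the key. Place the key there, fill the earlier positions with independent rejected draws, and fill the later ones with unconditioned draws. If there is no acceptance, all positions hold rejected draws. ∎

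**Proof of Corollary 4.3.** In the second branch, run steps 2 and 3 independently for every group $b$ on the same keys. This gives types $X_b$, with $X=X_A$. Append all of them to $Z$. The law of the branch still does not depend on $A$, and sampling remains efficient since $M=\operatorname{poly}(K)$.

There is now a distribution $q_0$, determined by $Z$, with $q_0\ge\rho_X/K$. If $K=d$, take $u_d$. Otherwise take $\rho_X$ in the first branch and $\frac1k\sum_b\rho_{X_b}$ in the second. Let $q$ be the average of $q_0$ and the uniform distribution on the list, which we may take to be nonempty. Then
$$\log\frac1{q(Y)}\le1+\log M+\log\frac1{\rho_X(Y)}+\mathbf 1\{Y\text{ is not listed}\}\log K.$$
Taking expectations gives $E(\gamma)\le H(Y\mid Z)\le\hat E$.

By Lemma A.1 and Theorem 4.2, $E(\gamma)\ge(1-V-\varepsilon)\log m$. Together with $E(1)\le E(\gamma)$, this gives
$$\hat E\le\Big(1+\frac{\log K}{\log m}\Big)E(\gamma)+\log M+3.$$
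Here $\log m=(1-o(1))\log\log K$ and $\log M=o(\log K/\log\log K)$. Evaluating $\hat E$ from above to within one bit does not affect the ratio. This also proves the upper bound in Theorem 3.1(1). ∎

## E Proof of Lemma 4.4

Let $m=\lceil d^{1/R}\rceil$. Let $Q$ be the set of vectors $q=(p'+u_d)/2$, where $p'$ has nonnegative entries that are multiples of $1/m$ and sum to at most one. Then $|Q|\le(d+1)^m$. Minimize $\mathbb E\lceil\log(1/q(Y))\rceil$ over $\gamma$-fair representations with values $q\in Q$. This is a linear program in the probabilities $\mathbb P(q\mid x)$, and its value is at least $E(\gamma)$ by Gibbs' inequality.

Given any $\gamma$-fair $Z$ with posterior $p$, put $p'=\lfloor mp\rfloor/m$. The resulting $q$ is a function of $Z$, so it is $\gamma$-fair. If $p(y)\ge1/m$, then $q(y)\ge p(y)/4$. Otherwise $q(y)\ge1/(2d)\ge p(y)^R/2$. The value of the program is therefore at most $R\,E(\gamma)+3\le R(E(\gamma)+1)$.

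When $R\le\log d/\log\log d$ we have $\log d\le d^{1/R}$, so $|Q|=\exp(O(d^{2/R}))$. This is the upper bound in Theorem 3.1(3). ∎

## F Higher Order Base Rates

We use the strong functional representation lemma of Li and El Gamal (2018). It states that for any pair $(A,J)$ there is a variable $U$, independent of $A$, such that $J$ is a function of $(A,U)$ and
$$H(J\mid U)\le I(A;J)+\log(I(A;J)+1)+4.$$
When $A$ and $J$ are finitely valued, so is $U$ without loss of generality, since it can be replaced by the map from $A$ to $J$ that it induces.

**Proof of Theorem 4.5.** Write $\bar\gamma=1-\gamma$. Call an event $G$ *admissible* if it is independent of $(Y,Y^c)$ given $X$ and has probability $\bar\gamma$ in every group. Then $\Phi_c(\gamma)$ is the minimum of $\mathbb E[\mathbf 1_G\iota_c(X)]$ over admissible events.

Let primes denote conditioning on $G$. Since $A$ has the same law under $\mathbb P$ and $\mathbb P'$,
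$$\mathbb E'\iota_c(X)=I'(A;Y^c)-\mathrm{KL}(\mathbb P'_{A,Y^c}\|\mathbb P_{A,Y^c})+\mathrm{KL}(\mathbb P'_{Y^c}\|\mathbb P_{Y^c}).$$
The second divergence is at most the first, which is at most $\log(1/\bar\gamma)$. Using $\bar\gamma\log(1/\bar\gamma)\le1$, we get
$$\bar\gamma I'(A;Y^c)-1\le\mathbb E[\mathbf 1_G\iota_c(X)]\le\bar\gamma I'(A;Y^c).\tag{7}$$

*First inequality.* Let $Z$ be $\gamma$-fair with posterior $q_Z$, and take $G,\nu$ from Lemma A.2. Draw $Y^c$ independently of everything else given $X$, so that $G$ is admissible. Since $\mathbb P'(z\mid a)\le\nu(z)/\bar\gamma$, we have $I'(A;Z)\le\log(1/\bar\gamma)$. Therefore
$$I'(A;Y^c)\le I'(A;Z)+I'(X;Y^c\mid Z)\le\log(1/\bar\gamma)+c\,\mathbb E'\,\mathrm{KL}(\rho_X\|q_Z),$$
where the last step compares the law of $Y^c$ with $q_Z^{\otimes c}$. Moreover,
$$\bar\gamma\,\mathbb E'\,\mathrm{KL}(\rho_X\|q_Z)\le\mathbb E\,\mathrm{KL}(\rho_X\|q_Z)=H(Y\mid Z)-H(Y\mid X).$$
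Apply (7) and take the infimum over $Z$.

*Second inequality.* Let $G$ attain $\Phi_c(\gamma)$. Apply the functional representation lemma to $(A,Y^c)$ under $\mathbb P'$, drawing $U$ from its conditional law given $(A,Y^c)$. Set $Z=U$ on $G$ and $Z=X$ otherwise, using disjoint alphabets. The encoder can simulate $Y^c$ from $X$, so $Z$ is a representation. It is $\gamma$-fair because $U$ is independent of $A$ on $G$.

By the chain rule and Gibbs' inequality,
$$H'(Y\mid U)\le H'(Y^c\mid U)+\mathbb E'\log\frac1{\mathbb P(Y\mid Y^c)}.$$
It follows that
$$\Pi(\gamma)\le\bar\gamma H'(Y^c\mid U)+\mathbb E\big[\mathbf 1_G\,\mathrm{KL}\big(\rho_X\,\|\,\mathbb P(Y=\cdot\mid Y^c)\big)\big]\le\bar\gamma H'(Y^c\mid U)+I(X;Y\mid Y^c).$$

By concavity, $\bar\gamma\log(1+I')\le\log(1+\bar\gamma I')$. So by (7) the first term is at most $\Phi_c+\log(\Phi_c+2)+5$.

For the second term, the numbers $I(X;Y\mid Y^i)=H(Y\mid Y^i)-H(Y\mid X)$, for $0\le i\le c$, are nonincreasing. By exchangeability and the chain rule, they sum to $I(X;Y^{c+1})\le\log N$. The last of them is therefore at most $(\log N)/(c+1)$. ∎

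**Proof of Corollary 4.6.** For $c\le\lceil\log N\rceil$, the logarithm in the definition of $\iota_c(x)$ can be evaluated in polynomial time. On the support of $\rho_x^{\otimes c}$, its absolute value is polynomial in the input size. By Hoeffding's inequality, sampling estimates all scores to within $1/2$ with high probability. Sorting and adding $1/2$ then gives $\hat\Phi_c\in[\Phi_c,\Phi_c+1]$.

Substitute $\hat\Phi_c$ into the upper bound of Theorem 4.5, and let $\hat\Pi$ be the minimum over $c$. Then $\hat\Pi\ge\Pi$. Using $\log x\le x$ and $\hat\Phi_c\le c\Pi+2$, we have for each such $c$
$$\hat\Pi\le2c\,\Pi+11+\frac{\log N}{c+1}.$$
The choice $c=\min\big(\lfloor\sqrt{\log N/(2\Pi)}\rfloor,\lceil\log N\rceil\big)$ gives the stated bound. Since $\sqrt\Pi\le E(\gamma)+1$, the number $E(1)+\hat\Pi$ is an $O(\sqrt{\log N})$-approximation.

For the lower bound, apply Theorem 3.2 with $\delta<\min(\eta,1/4)$ and $\log K=\lfloor n^{1/4-\delta}\rfloor$. The instance has $\log N\le n$. On a satisfiable formula, a $(\log N)^{1/4-\eta}$-approximation outputs at most $3n^{1/4-\eta}\log n=o(\log K)$. It would therefore separate the two cases of (6). ∎
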